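\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\codim}{codim}
\def\R{\mathbb R}\def\E{\mathbb E}\def\e{\varepsilon}\def\rd{\,\mathrm d}
\def\lan{\langle}\def\ran{\rangle}\def\h{\widehat}\def\wt{\widetilde}
\def\cF{\mathcal F}\def\cH{\mathcal H}\def\cI{\mathcal I}\def\cL{\mathcal L}
\def\cN{\mathcal N}\def\cO{\mathcal O}\def\cR{\mathcal R}\def\cS{\mathcal S}
\def\cT{\mathcal T}\def\cU{\mathcal U}
\def\BA{\mathbf A}\def\BF{\mathbf F}\def\BK{\mathbf K}\def\BL{\mathbf L}
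\def\BV{\mathbf V}\def\BZ{\mathbf Z}\def\Be{\mathbf e}
\allowdisplaybreaks

\begin{document}

\title{Terminal controllability and minimal norm controls for linear mean-field systems with random time-varying coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize $L^2$ terminal controllability of linear mean-field stochastic differential equations with bounded random time-varying coefficients and a multidimensional Brownian motion. No rank assumption is made. Three conditions, stated through the Riccati equation of the system without mean-field terms, are necessary and sufficient for the attainable set to have finite codimension. The codimension is then the nullity of a deterministic Fredholm operator. This nullity can be positive, but it vanishes if the coefficients of the non-mean-field terms are deterministic. The criterion becomes a rank test when the control coefficients in the diffusion have a time-independent joint law, and also when the coefficients are deterministic and analytic. Both cases contain the constant-coefficient theorem of An, Gao and Wang. Whenever the codimension is finite, we obtain a Riccati-based formula for the minimal norm control between any two states that can be joined.
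\end{abstract}

\noindent{\bf Keywords:} mean-field control system, random coefficients, terminal controllability, minimal norm control

\medskip
\noindent{\bf AMS 2020 subject classification:} 60H10, 93B05, 93E20

\section{Introduction}

Let $W=(W_1,\dots,W_d)$ be a Brownian motion and let $T>0$. We consider the controlled mean-field stochastic differential equation (MF-SDE)
\begin{equation}\label{sys}
\mathrm dx=\big\{Ax+\bar A\E[x]+Bu+\bar B\E[u]\big\}\rd t+\big\{Cx+\bar C\E[x]+Du+\bar D\E[u]\big\}\rd W,\quad t\in[0,T].
\end{equation}
Here $z\rd W=\sum_jz_j\rd W_j$ for a column $z$ of $d$ blocks. Throughout, the coefficients are bounded progressively measurable processes: $A,\bar A$ take values in $\R^{n\times n}$, $B,\bar B$ in $\R^{n\times m}$, $C,\bar C$ in $\R^{nd\times n}$, and $D,\bar D$ in $\R^{nd\times m}$. For $x_0\in\R^n$ and $x_T\in L^2_{\cF_T}(\Omega;\R^n)$, let $\cU(T,x_0,x_T)$ be the set of $u\in L^2_{\mathbb F}(0,T;\R^m)$ that steer \eqref{sys} from $x_0$ to $x_T$.

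\smallskip\noindent{\bf Problem (NP).} Minimize $\E\int_0^T|u|^2\rd t$ over $\cU(T,x_0,x_T)$.\smallskip

The first question is which targets can be reached at all. Write $\cR_T$ for the space of all terminal values $x(T)$, as $x_0$ and $u$ vary. The system is \emph{terminally controllable} if $\cR_T=L^2_{\cF_T}(\Omega;\R^n)$.

For constant coefficients the answer is known. Without mean-field terms, the condition that $D$ have full row rank goes back to Peng \cite{Peng}. L\"u and Wang \cite{LW} classify exact, null and approximate controllability for any $d$. For MF-SDEs with $d=1$, An, Gao and Wang \cite[Theorem 3.2]{AGW} completed the work in \cite{Goreac,GLZ} by showing that terminal controllability is equivalent to
\begin{equation}\label{old}
\Rank D=\Rank(D+\bar D)=n.
\end{equation}
Hautus criteria for exact controllability of the resulting backward systems are given in \cite{SYZ}.

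Less is known for variable coefficients. The Gramian criteria in \cite{LP,BSX,Yu} assume a full rank condition on the whole interval. For random coefficients, \cite{WYYY,YY} give equivalent reformulations, such as observability inequalities. We are not aware of an earlier necessary and sufficient replacement for \eqref{old} in this setting. Condition \eqref{old} itself is then neither necessary nor sufficient (Example \ref{ex-random}).

Our first result is such a replacement. For $\e>0$, let $\Sigma_\e$ solve the standard Riccati equation \eqref{ric} below, which involves only $A,B,C,D$. Let $\Sigma=\lim_{\e\downarrow0}\Sigma_\e$, and put
\begin{gather*}
R=I_d\otimes\Sigma+DD^\top,\qquad N=I_m+\E[\bar D^\top R^{-1}D],\\
M=I_m-\E[D^\top R^{-1}D]+N^\top N.
\end{gather*}
With $\gg0$ denoting uniform positive definiteness, Theorem \ref{main} states that
\begin{equation}\label{new}
\codim\cR_T<\infty\quad\Longleftrightarrow\quad R\gg0,\quad\|\Sigma_\e-\Sigma\|_\infty=O(\e),\quad M\gg0.
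\end{equation}
In that case $\codim\cR_T=\dim\Ker\BF_0$, where $\BF_0$ is a Fredholm integral operator acting on deterministic functions of time. Examples show that $\BF_0$ can have a nontrivial kernel, and that the middle condition does not follow from the other two. The general criterion is thus not a finite algebraic test, but it simplifies in three cases.
\begin{enumerate}
\item[(a)] If $A,B,C,D$ are deterministic, terminal controllability is equivalent to $R\gg0$ and $M\gg0$. If $\bar D$ is deterministic too, this means
\begin{equation}\label{det}
I_d\otimes\Sigma+DD^\top\gg0,\qquad I_d\otimes\Sigma+(D+\bar D)(D+\bar D)^\top\gg0.
\end{equation}
\item[(b)] If the law of $(D(t),\bar D(t))$ does not depend on $t$, it is equivalent to
\begin{equation}\label{stat}
DD^\top\gg0,\qquad\Rank\big(I_m+\E[D^\dagger\bar D],\ I_m-\E[D^\dagger D]\big)=m,
\end{equation}
where $D^\dagger=D^\top(DD^\top)^{-1}$ (Corollary \ref{cor-stat}).
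\item[(c)] If $A,B,C,D,\bar D$ are deterministic and analytic, it is equivalent to finitely many rank conditions (Theorem \ref{thm-an}). Unlike \eqref{old}, these involve the drift.
\end{enumerate}

Our second result concerns Problem (NP). It was studied for SDEs in \cite{WZ,Gashi,WYYY,BSX}, and it is solved in \cite{AGW} for exactly controllable MF-SDEs with constant coefficients. Those constructions of Riccati type rely on a right inverse of $D$, which need not exist here. Theorem \ref{thm-np} gives the minimal norm control under \eqref{new} alone, and characterizes exact controllability.

The proof has three stages.
\begin{enumerate}
\item[(i)] As in \cite{BQT}, we read the adjoint equation as a forward control system. Multiplying its control by independent random signs removes the mean-field terms in the limit. This develops the centered multiplier used in \cite{AGW}.
\item[(ii)] We analyze the remaining linear-quadratic (LQ) problem through $\Sigma_\e$. The passage from uniform convexity to a Riccati solution with $R\gg0$ is known from \cite{SLY,SXY}, and from \cite{Sun} for deterministic mean-field coefficients. In particular, the special case \eqref{det} is close in spirit to \cite{Sun}. We prove the version that we need.
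\item[(iii)] We restore the expectations as deterministic unknowns, as in \cite{XX}. Their equations form a matrix multiplication plus a Hilbert--Schmidt operator, and $M$ governs the multiplication part. A related finite-dimensional reduction, for LQ problems under positivity assumptions, appears in \cite{WY}. For finite codimensional controllability in other settings, see \cite{LLZ}.
\end{enumerate}

Section \ref{s2} fixes the notation and collects three lemmas. Section \ref{s3} proves the controllability criteria. Section \ref{s4} treats Problem (NP) and ends with the examples.

\section{Preliminaries}\label{s2}

\subsection{Notation}

The filtration $\mathbb F=\{\cF_t\}$ is the augmented filtration of $W$. We abbreviate
\[
\cH=L^2_{\mathbb F}(0,T;\R^{nd}),\qquad\cS=L^2_{\mathbb F}(\Omega;C([0,T];\R^n)).
\]
Euclidean norms are written $|\cdot|$, and $L^2$ norms and operator norms are written $\|\cdot\|$. For a process $Y$ we set
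\[
\|Y\|_*^2=\sup_{t}\Big\|\E\Big[\int_t^T|Y|^2\rd s\,\Big|\,\cF_t\Big]\Big\|_\infty .
\]
For a symmetric matrix process, $Y\gg0$ means that $Y\ge\delta I$ almost everywhere for some constant $\delta>0$. For states and controls, $\bar x=\E[x]$ and $\wt x=x-\bar x$. For coefficients, $\h A=A+\bar A$, and likewise $\h B,\h C,\h D$. The constant $\kappa$ may change from line to line and never depends on $\e$.

\subsection{Controllability and duality}

\begin{definition}
System \eqref{sys} is \emph{terminally controllable} on $[0,T]$ if $\cR_T=L^2_{\cF_T}(\Omega;\R^n)$. It is \emph{exactly controllable} on $[0,T]$ if $\cU(T,x_0,x_T)\ne\emptyset$ for all $x_0$ and $x_T$.
\end{definition}

For $(\lambda,q)\in\R^n\times\cH$, let $p\in\cS$ solve the adjoint equation
\begin{equation}\label{adj}
\mathrm dp=-\big\{A^\top p+C^\top q+\E[\bar A^\top p+\bar C^\top q]\big\}\rd t+q\rd W,\qquad p(0)=\lambda,
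\end{equation}
and put
\[
\cO(\lambda,q)=B^\top p+D^\top q+\E[\bar B^\top p+\bar D^\top q].
\]
A mean-field backward SDE (MF-BSDE) with Lipschitz driver and square-integrable data has a unique solution in $\cS\times\cH$ \cite[Theorem 3.1]{BLP}. Hence $(\lambda,q)\mapsto p(T)$ is an isomorphism onto $L^2_{\cF_T}(\Omega;\R^n)$. It\^o's formula gives
\begin{equation}\label{dual}
\E\lan x(T),p(T)\ran=\lan x(0),\lambda\ran+\E\int_0^T\lan u,\cO(\lambda,q)\ran\rd t .
\end{equation}
So the bounded map $\cT(x_0,u)=x(T)$ has adjoint $\cT^*p(T)=(\lambda,\cO(\lambda,q))$.

\begin{lemma}\label{l-dual}
If $\codim\cR_T<\infty$, then $\cR_T$ is closed and $\codim\cR_T=\dim\Ker\cO(0,\cdot)$. Moreover, there is $\gamma>0$ such that every weakly null sequence $(q_k)$ in $\cH$ satisfies
\begin{equation}\label{ess}
\gamma\|q_k\|^2\le\|\cO(0,q_k)\|^2+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The range of a bounded operator is closed if it has finite codimension. Therefore $(\lambda,q)\mapsto(\lambda,\cO(\lambda,q))$ has closed range, and its kernel $\{0\}\times\Ker\cO(0,\cdot)$ is isomorphic to $\cR_T^\perp$. This map is bounded below on the orthogonal complement of its kernel. The projection of $(0,q_k)$ onto that finite-dimensional kernel tends to zero, which gives \eqref{ess}.
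\end{proof}

\subsection{Two auxiliary lemmas}

Let $S\ge0$ be a bounded $nd\times nd$ matrix process with $R=S+DD^\top\gg0$. Define the deterministic $m\times m$ matrix functions
\begin{equation}\label{HNM}
\begin{gathered}
H=I_m-\E[D^\top R^{-1}D],\qquad N=I_m+\E[\bar D^\top R^{-1}D],\\
G=\E[\bar D^\top R^{-1}\bar D],\qquad M[S]=H+N^\top N.
\end{gathered}
\end{equation}
Since $DD^\top\le R$, the matrix $D^\top R^{-1/2}$ is a contraction and $0\le H\le I_m$.

\begin{lemma}\label{l-alg}
{\rm(i)} If $M[S]\gg0$, then for a.e.\ $t$ and every $\theta\in L^2(\Omega;\R^{nd})$,
\begin{equation}\label{pt}
\E|\theta|^2\le\kappa\,\E\big[\lan S\theta,\theta\ran+|D^\top\theta+\E[\bar D^\top\theta]|^2\big].
\end{equation}
Moreover, $Z=\left(\begin{smallmatrix}N&G\\-H&N^\top\end{smallmatrix}\right)$ has an essentially bounded inverse.

{\rm(ii)} If $S,D,\bar D$ are deterministic, then $M[S]\gg0$ if and only if $S+\h D\h D^\top\gg0$.
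\end{lemma}

\begin{proof}
(i) Put $c=\E[\bar D^\top\theta]$ and $w=\theta+R^{-1}Dc$. The expectation on the right of \eqref{pt} equals $\E\lan Rw,w\ran+\lan Hc,c\ran$, and $Nc=\E[\bar D^\top w]$. This expectation therefore controls $\E|w|^2$ and $\lan M[S]c,c\ran$, hence $|c|^2$ and $\E|\theta|^2$.

By the Cauchy--Schwarz inequality, $|N^\top v-v|^2\le\lan Gv,v\ran$ for all $v$. So $(H,N,G)$ stays in a compact set of triples that satisfy this inequality, $H,G\ge0$, and $H+N^\top N\ge\delta I$. It suffices to show that $Z$ is injective for each such triple. If $Nc+Gv=0$ and $N^\top v=Hc$, then $\lan Hc,c\ran=-\lan Gv,v\ran$. Hence $Hc=Gv=0$. It follows that $v=N^\top v=0$ and $Nc=0$, so $c=0$.

(ii) The essential range of $(S,D,\bar D)$ is compact, so it suffices to show that the two matrices are singular at the same points of it. Suppose $S\theta=0$ and $\h D^\top\theta=0$ with $\theta\neq0$. Then $c=-D^\top\theta=\bar D^\top\theta$ satisfies $\theta=-R^{-1}Dc$, so $c\ne0$ and $Hc=Nc=0$. Conversely, suppose $Hc=Nc=0$ with $c\ne0$, and put $\theta=-R^{-1}Dc$. Then $\bar D^\top\theta=c=-D^\top\theta$. Thus $\theta\ne0$, $\h D^\top\theta=0$, and $S\theta=R\theta-DD^\top\theta=0$.
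\end{proof}

\begin{lemma}\label{l-tools}
Let $Y$ be a square-integrable progressively measurable matrix process.

{\rm(i)} For $p\in\cS$ and $z\in\cH$,
\[
\|Yp\|\le\|Y\|_*\|p\|_{\cS},\qquad\E\Big(\int_0^T|Y||z|\rd t\Big)^2\le4\|Y\|_*^2\|z\|^2 .
\]

{\rm(ii)} If $\mu\mapsto p$ is a bounded linear map from a separable Hilbert space into $\cS$, then $\mu\mapsto\E[Yp]$ is Hilbert--Schmidt as a map into $L^2(0,T)$.
\end{lemma}

\begin{proof}
(i) Let $X_t=\sup_{s\le t}|p(s)|^2$, with $X_{0-}=0$. Then
\[
\E\int_0^T|Y|^2X_t\rd t=\E\int_{[0,T]}\E\Big[\int_t^T|Y|^2\rd s\,\Big|\,\cF_t\Big]\rd X_t\le\|Y\|_*^2\,\E X_T .
\]
For $0\le\eta\in L^2_{\cF_T}$, this bound and Doob's inequality give
\[
\E\Big[\eta\int_0^T|Y||z|\rd t\Big]=\E\int_0^T\E[\eta|\cF_t]\,|Y||z|\rd t\le2\|Y\|_*\|\eta\|\|z\|.
\]

(ii) Each component of $\mu\mapsto\E[Y(t)p(t)]$ is a linear functional of squared norm at most $\kappa\E|Y(t)|^2$. Sum its squares over an orthonormal basis and integrate in $t$.
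\end{proof}

\section{An equivalent condition for terminal controllability}\label{s3}

\subsection{The Riccati equation}

Deleting the expectations from \eqref{adj} leads to the LQ problem
\begin{equation}\label{lq}
\begin{gathered}
\mathrm dp=-(A^\top p+C^\top q)\rd s+q\rd W,\qquad p(t)=\zeta\in L^2_{\cF_t}(\Omega;\R^n),\\
J_\e(t,\zeta;q)=\E\int_t^T\big(|B^\top p+D^\top q|^2+\e|q|^2\big)\rd s .
\end{gathered}
\end{equation}
We write $p_q$ for the state when $t=0$ and $\zeta=0$. The associated Riccati equation is
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\mathrm d\Sigma_\e=\big(A\Sigma_\e+\Sigma_\e A^\top-BB^\top+\Gamma_\e^\top R_\e^{-1}\Gamma_\e\big)\rd t+\Lambda_\e\rd W,\qquad\Sigma_\e(T)=0,\\
&R_\e=I_d\otimes\Sigma_\e+DD^\top+\e I,\qquad\Gamma_\e=\Lambda_\e-C\Sigma_\e+DB^\top,
\end{aligned}\right.
\end{equation}
where $\Lambda_\e$ is a column of $d$ symmetric blocks.

We use Tang's theorem \cite{Tang}: for an LQ problem with bounded adapted data, nonnegative state weights and a uniformly positive control weight, the Riccati equation has a unique solution whose first component is bounded, continuous and nonnegative and whose second component is square integrable. It applies for $0<\e\le1$. Indeed, the substitution $q=q'-(DD^\top+\e I)^{-1}DB^\top p$ removes the cross term, leaves a nonnegative state weight, and does not change \eqref{ric}. Set
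\[
\Theta_\e=R_\e^{-1}\Gamma_\e,\qquad\cL_\e q=q+\Theta_\e p_q .
\]

\begin{lemma}\label{l-ric}
Let $0<\e\le1$. Then $\E\lan\Sigma_\e(t)\zeta,\zeta\ran=\min_qJ_\e(t,\zeta;q)$, and
\begin{equation}\label{bounds}
0\le\Sigma_\e(t)\le\kappa(T-t)I,\qquad\|\Lambda_\e\|_*\le\kappa .
\end{equation}
Moreover, $\cL_\e$ is an isomorphism of $\cH$, and
\begin{equation}\label{square}
J_\e(0,0;q)=\|R_\e^{1/2}\cL_\e q\|^2,\qquad\|\cL_\e^{-1}\|\le\kappa\e^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $w=q+\Theta_\e p$. Along a localizing sequence $\tau_k\uparrow T$, It\^o's formula gives
\[
\E\lan\Sigma_\e p,p\ran(\tau_k)+\E\int_t^{\tau_k}\big(|B^\top p+D^\top q|^2+\e|q|^2\big)\rd s=\E\lan\Sigma_\e(t)\zeta,\zeta\ran+\E\int_t^{\tau_k}\lan R_\e w,w\ran\rd s .
\]
If $q$ is square integrable, the first term tends to zero by dominated convergence. Hence
\[
J_\e(t,\zeta;q)=\E\lan\Sigma_\e(t)\zeta,\zeta\ran+\E\int_t^T\lan R_\e w,w\ran\rd s.
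\]
Conversely, let $w\in\cH$ be given. The state equation with $q=w-\Theta_\e p$ is linear with pathwise square-integrable coefficients, so it has a unique continuous solution \cite[Chapter V]{Protter}. Dropping the first term of the localized identity shows that this $q$ is square integrable. Taking $w=0$ gives the formula for the minimum, and comparing with $q=0$ gives the bound on $\Sigma_\e$.

Thus $R_\e\le\kappa I$ and $\operatorname{tr}(\Gamma_\e^\top R_\e^{-1}\Gamma_\e)\ge|\Gamma_\e|^2/\kappa$. Taking the trace in \eqref{ric} and conditioning on $\cF_t$ bounds $\|\Gamma_\e\|_*$, hence $\|\Lambda_\e\|_*$. So $\cL_\e$ is bounded by Lemma \ref{l-tools}. We have shown that it is onto and that $\e\|q\|^2\le\kappa\|\cL_\e q\|^2$.
\end{proof}

By the lemma, $\Sigma_\e$ decreases as $\e\downarrow0$. Hence $\Sigma=\lim_k\Sigma_{1/k}$ always exists, and
\begin{equation}\label{value}
\E\lan\Sigma(t)\zeta,\zeta\ran=\inf_qJ_0(t,\zeta;q).
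\end{equation}
Our three conditions are the following.
\begin{itemize}
\item[(H1)] $R:=I_d\otimes\Sigma+DD^\top\gg0$.
\item[(H2)] $\Sigma_\e-\Sigma\le\kappa\e I$ for all $\e\in(0,1]$.
\item[(H3)] $M:=M[I_d\otimes\Sigma]\gg0$.
\end{itemize}
From now on $H,N,G,Z$ refer to $S=I_d\otimes\Sigma$. If $A,B,C,D$ are deterministic, the relevant form of \eqref{ric} with $\e=0$ is
\begin{equation}\label{ode}
\dot\Sigma=A\Sigma+\Sigma A^\top-BB^\top+(DB^\top-C\Sigma)^\top R^{-1}(DB^\top-C\Sigma),\qquad\Sigma(T)=0 .
\end{equation}

\begin{proposition}\label{p-ric}
{\rm(i)} If $J_0(0,0;q)\ge\gamma\|q\|^2$ on $\cH$ for some $\gamma>0$, then {\rm(H1)} and {\rm(H2)} hold.

{\rm(ii)} Assume {\rm(H1)} and {\rm(H2)}. Then there is $\Lambda$ with $\|\Lambda\|_*<\infty$ such that $(\Sigma,\Lambda)$ solves \eqref{ric} with $\e=0$. The corresponding map $\cL_0$ is an isomorphism of $\cH$, and $J_0(0,0;q)\ge\gamma\|q\|^2$ for some $\gamma>0$.

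{\rm(iii)} Let $A,B,C,D$ be deterministic. A solution of \eqref{ode} with $R\gg0$ on an interval $[t_1,T]$ coincides there with $\Sigma$. Such a solution exists on $[0,T]$ if and only if {\rm(H1)} holds, and {\rm(H1)} implies {\rm(H2)}.
\end{proposition}

\begin{proof}
(i) Fix $\e>0$, a unit vector $e$ and $\gamma'<\gamma$. Let $\Xi=\{(t,\omega):\lan R_\e e,e\ran\le\gamma'\}$. Split $[0,T]$ into $k$ equal intervals $\cI_j$, and put $w_j=1_\Xi1_{\cI_j}e$ and $q^j=\cL_\e^{-1}w_j$. By \eqref{square}, $\|p_{q^j}\|_\cS^2\le\kappa/(\e k)$. Therefore
\[
\gamma'\|w_j\|^2\ge J_\e(0,0;q^j)\ge\gamma\|w_j-\Theta_\e p_{q^j}\|^2\ge\gamma\|w_j\|^2-\frac{\kappa}{k\sqrt\e}\|1_{\cI_j}\Theta_\e\| .
\]
Summing over $j$ gives $(\gamma-\gamma')\|1_\Xi\|^2\le\kappa(\e k)^{-1/2}\|\Theta_\e\|$. Letting $k\to\infty$ shows that $\Xi$ is null. Using countably many $e$ and $\gamma'$, we get $R_\e\ge\gamma I$. This proves (H1).

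Now let $0<\e'<\e$, and let $q$ minimize $J_{\e'}(t,\zeta;\cdot)$. Extend $q$ by zero to $[0,t)$. Then
\[
\sqrt\gamma\|q\|\le J_0(t,0;q)^{1/2}\le J_0(t,\zeta;q)^{1/2}+J_0(t,\zeta;0)^{1/2}\le\kappa\|\zeta\|.
\]
Hence $\E\lan(\Sigma_\e-\Sigma_{\e'})(t)\zeta,\zeta\ran\le\e\|q\|^2\le\kappa\e\|\zeta\|^2$. As $\zeta$ is arbitrary, (H2) follows.

(ii) Let $0<\e'<\e$, $\Delta=\Lambda_\e-\Lambda_{\e'}$ and $\ell=1+|\Lambda_\e|+|\Lambda_{\e'}|$. We have $|\Sigma_\e-\Sigma_{\e'}|\le\kappa\e$ and $R_\e,R_{\e'}\ge R\gg0$. So the two drifts in \eqref{ric} differ by at most $\kappa(\ell|\Delta|+\e\ell^2)$. It\^o's formula for $|\Sigma_\e-\Sigma_{\e'}|^2$, together with \eqref{bounds}, gives
\[
\|\Delta\|_*^2\le\kappa\e(\|\Delta\|_*+\e),\qquad\text{and so}\qquad\|\Delta\|_*\le\kappa\e .
\]
Thus $\Lambda_\e$ converges to some $\Lambda$, and we can pass to the limit in \eqref{ric}. Also $\|\Theta_\e-\Theta_0\|_*\le\kappa\e$, so $\|\cL_\e-\cL_0\|\le\kappa\e$. By \eqref{square},
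\[
\|\cL_\e^{-1}(\cL_\e-\cL_0)\|\le\kappa\sqrt\e<1
\]
for small $\e$. Hence $\cL_0$ is an isomorphism. Finally, \eqref{square} gives $J_0(0,0;q)=\|R^{1/2}\cL_0q\|^2$ in the limit.

(iii) Let $\e\ge0$, and consider a deterministic solution of \eqref{ric} on $[t_1,T]$ with $R_\e\gg0$. Its feedback $\Theta_\e$ is bounded, so completing the square as in Lemma \ref{l-ric} identifies it with the value of \eqref{lq}. This proves the first claim. For $\e>0$, the bound \eqref{bounds} lets us continue the local solution to $[0,T]$. So $\Sigma_\e$ is deterministic and $\Lambda_\e=0$. Under (H1),
\[
|\dot\Sigma_\e-\dot\Sigma_{\e'}|\le\kappa(|\Sigma_\e-\Sigma_{\e'}|+\e),\qquad0<\e'<\e.
\]
Gronwall's inequality gives (H2), and then $\Sigma$ solves \eqref{ode} by (ii).
\end{proof}

\subsection{An integral equation for the expectations}

In this subsection we assume (H1) and (H2), and write $\Gamma=\Gamma_0$ and $\Theta=\Theta_0$. We replace the four expectations in \eqref{sys}, \eqref{adj} and $\cO$ by a deterministic function
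\[
\mu=(a,c,y,v)\in\mathcal E:=L^2(0,T;\R^n\times\R^m\times\R^n\times\R^m).
\]
Given $\mu$, $\lambda\in\R^n$ and $\xi\in L^2_{\cF_T}(\Omega;\R^n)$, consider
\begin{equation}\label{frozen}
\left\{\begin{aligned}
&\mathrm dx=(Ax+Bu+\bar Ay+\bar Bv)\rd t+(Cx+Du+\bar Cy+\bar Dv)\rd W,&&x(T)=\xi,\\
&\mathrm dp=-(A^\top p+C^\top q+a)\rd t+q\rd W,&&p(0)=\lambda,\\
&u=B^\top p+D^\top q+c.
\end{aligned}\right.
\end{equation}
Put $g=Dc+\bar Cy+\bar Dv$ and $h=Bc-\Sigma a+\bar Ay+\bar Bv$.

\begin{lemma}\label{l-frozen}
The BSDE
\begin{equation}\label{bsde}
\mathrm d\varphi=\big[A\varphi+\Theta^\top(\beta-g)+h\big]\rd t+(C\varphi+\beta)\rd W,\qquad\varphi(T)=\xi,
\end{equation}
has a unique solution $(\varphi,\beta)\in\cS\times\cH$. System \eqref{frozen} has a unique solution $(x,p,q)\in\cS\times\cS\times\cH$, and
\begin{equation}\label{dec}
q=R^{-1}(\beta-g)-\Theta p,\qquad x=\varphi-\Sigma p .
\end{equation}
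Both solutions are bounded linear functions of $(\lambda,\mu,\xi)$.
\end{lemma}

\begin{proof}
Fix $\beta\in\cH$. By Lemma \ref{l-tools}(i), $\int_0^T|\Theta^\top(\beta-g)+h|\rd t$ is square integrable. So the BSDE obtained from \eqref{bsde} by writing $C\varphi+\beta'$ for the diffusion is a standard one, with a unique solution $(\varphi,\beta')\in\cS\times\cH$. By It\^o's formula for $\lan\varphi,p_q\ran$, we have $\beta'=\beta$ if and only if
\begin{equation}\label{weak}
\lan\beta,\cL_0q\ran_\cH=\E\lan\xi,p_q(T)\ran+\E\int_0^T\lan\Theta^\top g-h,p_q\ran\rd t\qquad\text{for all }q\in\cH .
\end{equation}
As $\cL_0$ is an isomorphism, exactly one $\beta$ satisfies \eqref{weak}, and it depends boundedly on the data.

Next let $(p,q)\in\cS\times\cH$ and $u$ satisfy the last two lines of \eqref{frozen}, and put $\beta=Rq+\Gamma p+g\in\cH$. By It\^o's formula and \eqref{ric},
\begin{equation}\label{Sp}
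\begin{aligned}
\mathrm d(\Sigma p)={}&\big[A\Sigma p+\Theta^\top(\beta-g)-\Sigma a-B(u-c)\big]\rd t\\
&+\big[C\Sigma p+\beta-g-D(u-c)\big]\rd W .
\end{aligned}
\end{equation}
Hence $x$ satisfies the first line of \eqref{frozen} if and only if $(x+\Sigma p,\beta)$ solves \eqref{bsde}. It remains to solve the first relation in \eqref{dec} for $q$. Write $p=\pi+p_q$, where $\pi$ solves the second line of \eqref{frozen} with $q=0$. The relation becomes $\cL_0q=R^{-1}(\beta-g)-\Theta\pi$, which has exactly one solution.
\end{proof}

With this solution, define the residual
\[
\cN(\lambda,\mu,\xi)=\big(a-\E[\bar A^\top p+\bar C^\top q],\ c-\E[\bar B^\top p+\bar D^\top q],\ y-\E[x],\ v-\E[u]\big)\in\mathcal E .
\]
If $\cN=0$, then $(x,u)$ solves \eqref{sys}, $(p,q)$ solves \eqref{adj}, and $u=\cO(\lambda,q)$. Define bounded linear maps $\BF_0$, $\BF$ and $\mathbf b$ by
\[
\BF_0\mu=\cN(0,\mu,0),\qquad\BF(\lambda,\mu)+\mathbf b\xi=\big(x(0),\cN(\lambda,\mu,\xi)\big).
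\]
Thus $\BF_0$ acts on $\mathcal E$ and $\BF$ acts on $\R^n\times\mathcal E$.

\begin{lemma}\label{l-fred}
{\rm(i)} $\BF_0$ is the sum of a Hilbert--Schmidt integral operator and the multiplication operator
\[
\BZ\mu=\big(a+\E[\bar C^\top R^{-1}g],\ c+\E[\bar D^\top R^{-1}g],\ y,\ v-c+\E[D^\top R^{-1}g]\big).
\]

{\rm(ii)} If {\rm(H3)} holds, then $\BF_0$ and $\BF$ are Fredholm operators of index zero.

{\rm(iii)} $\Ker\BF_0$ is isomorphic to $\Ker\cO(0,\cdot)$, and $\Ker\BF$ is isomorphic to $\Ker\cO$. On both kernels, $x,u,y,v$ vanish.
\end{lemma}

\begin{proof}
(i) Take $\lambda=0$ and $\xi=0$. We have $\Theta^\top g-h=Y\mu$ for a square-integrable matrix process $Y$. Then \eqref{weak} reads $\cL_0^*\beta=\mathcal K^*\mu$, where $\mathcal Kq=\E[Y^\top p_q]$. By Lemma \ref{l-tools}(ii), $\mathcal K$ is Hilbert--Schmidt, and hence so is $\mu\mapsto\beta$. Now insert $q=R^{-1}\beta-R^{-1}g-\Theta p$ and the formula for $u$ into $\cN$. The terms containing $\beta$ are Hilbert--Schmidt, and so are those containing $p$ or $x$, by the same lemma. What remains is $\BZ\mu$.

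(ii) The third component of $\BZ\mu$ is $y$. The second and fourth form $Z\binom cv$ plus a bounded multiple of $y$. The first is $a$ plus a bounded multiple of $(c,y,v)$. So $\BZ$ is invertible by Lemma \ref{l-alg}(i), and $\BF_0$ has index zero. The operator $\BF$ differs from $I_n\oplus\BF_0$ by an operator of finite rank.

(iii) Suppose $\cN(\lambda,\mu,0)=0$, and either $\lambda=0$ or $x(0)=0$. Then \eqref{dual} gives $\|u\|^2=0$, so $\cO(\lambda,q)=0$. Now $x$ solves an MF-BSDE with drift $Ax+\bar A\E[x]$ and terminal value $0$. Hence $x=0$, $y=0$ and $v=0$, while $(a,c)$ is determined by $(\lambda,q)$.

Conversely, let $\cO(\lambda,q)=0$. Define $a$ and $c$ as the corresponding expectations, and put $y=0$, $v=0$. Then $(0,p,q)$ solves \eqref{frozen} with $\xi=0$. By uniqueness, $\BF(\lambda,\mu)=0$.
\end{proof}

\subsection{The criterion}

\begin{theorem}\label{main}
{\rm(i)} The space $\cR_T$ has finite codimension if and only if {\rm(H1)--(H3)} hold. In that case
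\[
\codim\cR_T=\dim\Ker\BF_0 .
\]
In particular, \eqref{sys} is terminally controllable on $[0,T]$ if and only if {\rm(H1)--(H3)} hold and $\BF_0$ is injective.

{\rm(ii)} Let $A,B,C,D$ be deterministic; the other coefficients may be random. Then $\codim\cR_T$ is $0$ or $\infty$. It is $0$ if and only if \eqref{ode} has a solution on $[0,T]$ with $R\gg0$ and $M\gg0$. If $\bar D$ is also deterministic, these two inequalities are equivalent to \eqref{det}.
\end{theorem}

\begin{proof}
{\bf Step 1: Necessity of (H1) and (H2).} Assume $\codim\cR_T<\infty$. Let $q\in\cH$ vanish on $[0,s]$ for some $s>0$. Let $\rho_1,\rho_2,\dots$ be the signs of the increments of $W_1$ over disjoint subintervals of $[0,s]$. They are bounded and orthonormal, so $\E[\rho_kX]\to0$ for every integrable $X$. Hence $q_k=\rho_kq$ is weakly null in $\cH$, and $\|q_k\|=\|q\|$.

The process $\rho_kp_q$ satisfies \eqref{adj} with data $(0,q_k)$, up to the drift error $\E[\rho_k(\bar A^\top p_q+\bar C^\top q)]$. By dominated convergence, this error and $\E[\rho_k(\bar B^\top p_q+\bar D^\top q)]$ tend to zero in $L^2(0,T)$. The stability of \eqref{adj} gives
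\[
\|\cO(0,q_k)-\rho_k(B^\top p_q+D^\top q)\|\to0 .
\]
So \eqref{ess} yields $\gamma\|q\|^2\le J_0(0,0;q)$. Such $q$ are dense in $\cH$, and Proposition \ref{p-ric}(i) applies.

\smallskip\noindent{\bf Step 2: Necessity of (H3).} Assume $\codim\cR_T<\infty$, and suppose that (H3) fails. Using a countable dense set of directions, we find unit vectors $e_k$ and measurable sets $\cI_k$ with $0<|\cI_k|<1/k$ such that $\lan Me_k,e_k\ran<1/k$ on $\cI_k$. Put
\[
c_k=|\cI_k|^{-1/2}1_{\cI_k}e_k,\qquad a_k=-\E[\bar C^\top R^{-1}D]c_k,\qquad\mu_k=(a_k,c_k,0,0).
\]
Then $\mu_k$ is weakly null, and $\BZ\mu_k=(0,Nc_k,0,-Hc_k)\to0$. By Lemma \ref{l-fred}(i), $\BF_0\mu_k\to0$.

Let $(x_k,p_k,q_k,u_k)$ solve \eqref{frozen} with data $(0,\mu_k,0)$. The sequence $q_k$ is weakly null. The last two components of $\BF_0\mu_k$ show that $\E[x_k]$ and $\E[u_k]$ tend to zero in $L^2(0,T)$. It\^o's formula for $\lan x_k,p_k\ran$ therefore gives
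\[
\|u_k\|^2=\int_0^T\big(\lan\E[u_k],c_k\ran+\lan\E[x_k],a_k\ran\big)\rd t\to0 .
\]
The first component shows that $p_k$ differs by $o(1)$ in $\cS$ from the solution of \eqref{adj} with data $(0,q_k)$. The second then gives
\[
\cO(0,q_k)=u_k+o(1)\to0,\qquad1=\|c_k\|\le\kappa\|q_k\|+o(1).
\]
This contradicts \eqref{ess}.

\smallskip\noindent{\bf Step 3: Sufficiency.} Assume (H1)--(H3). If $\cN(0,0,\xi)\in\Ran\BF_0$, then $\cN(0,\mu,\xi)=0$ for some $\mu$, and so $\xi\in\cR_T$. By Lemma \ref{l-fred}(ii), these $\xi$ form a subspace of finite codimension. The formula for $\codim\cR_T$ now follows from Lemmas \ref{l-dual} and \ref{l-fred}(iii).

\smallskip\noindent{\bf Step 4: Proof of (ii).} By (i), Proposition \ref{p-ric}(iii) and Lemma \ref{l-alg}(ii), it suffices to show that (H1)--(H3) imply $\Ker\cO(0,\cdot)=\{0\}$. Let $\cO(0,q)=0$, and take the corresponding $\mu\in\Ker\BF_0$. As $y$ and $v$ vanish, all the data of \eqref{bsde} are deterministic. Its solution is therefore given by $\beta=-C\varphi$ and an ordinary differential equation for $\varphi$. Since $x=0$, the process $\Sigma p=\varphi$ has no martingale part. Thus
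\[
(I_d\otimes\Sigma)q=0,\qquad D^\top q+\E[\bar D^\top q]=-B^\top p-\E[\bar B^\top p].
\]
By \eqref{pt}, $\E|q(t)|^2\le\kappa\E|p(t)|^2\le\kappa\int_0^t\E|q|^2\rd s$ for a.e.\ $t$. Gronwall's inequality gives $q=0$.
\end{proof}

\subsection{Rank conditions}

\begin{corollary}\label{cor-stat}
Suppose that the law of $(D(t),\bar D(t))$ is the same for a.e.\ $t$. Then \eqref{sys} is terminally controllable on $[0,T]$ if and only if \eqref{stat} holds.
\end{corollary}

\begin{proof}
Condition \eqref{stat} says that $DD^\top\gg0$ and that the constant matrix $M[0]$ is positive definite. Suppose the system is terminally controllable. By (H1) and \eqref{bounds}, $DD^\top\gg0$ near $T$, hence on $[0,T]$. Then $|M(t)-M[0]|\le\kappa(T-t)$, and (H3) gives $M[0]>0$.

Conversely, \eqref{pt} with $S=0$ gives $\E|q(t)|^2\le\kappa\E|\cO(\lambda,q)(t)|^2+\kappa\E|p(t)|^2$. By Gronwall's inequality, $\cT^*$ is bounded below. So $\cT$ is onto.
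\end{proof}

For constant $D$ and $\bar D$, Lemma \ref{l-alg}(ii) turns \eqref{stat} into $\Rank D=\Rank\h D=nd$. This contains \eqref{old}.

Now let $A,B,C,D,\bar D$ be deterministic and real analytic on $[0,T]$. Let $\mathbb M$ be the field of quotients of analytic functions on $[0,T]$. If $\Rank D(T)=nd$, the matrices
\[
\BK=(\BK_1,\dots,\BK_d)=BD^\dagger,\qquad\BA=A-\BK C,\qquad\BL=B-\BK D
\]
have entries in $\mathbb M$. In the manner of \cite{SM,Peng}, let $\BV\subseteq\mathbb M^n$ be the $\mathbb M$-span of the vectors obtained from the columns of $\BL$ by at most $n-1$ of the operations
\begin{equation}\label{ops}
f\mapsto\BK_jf\quad(1\le j\le d),\qquad f\mapsto\dot f-\BA f .
\end{equation}
By Leibniz's rule and a dimension count, $\BV$ is stable under \eqref{ops}. Put $r=\dim\BV$ and
\[
V(t)=\{f(t):f\in\BV\text{ has no pole at }t\}.
\]
To compute $V(t_*)$, take an $n\times r$ basis matrix of $\BV$ and choose an $r\times r$ submatrix whose determinant has least order at $t_*$. Multiply on the right by the inverse of this submatrix. By Cramer's rule the result has no pole at $t_*$, and it contains $I_r$. Its columns therefore form a basis of $V(t)$ for $t$ near $t_*$. In particular, the orthogonal projection $\Pi(t)$ onto $V(t)$ is analytic on $[0,T]$, even where $D$ loses rank.

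\begin{theorem}\label{thm-an}
Let $A,B,C,D,\bar D$ be deterministic and real analytic on $[0,T]$. Then \eqref{sys} is terminally controllable on $[0,T]$ if and only if $\Rank D(T)=\Rank\h D(T)=nd$ and
\begin{equation}\label{an}
\Ran D(t)+V(t)^d=\Ran\h D(t)+V(t)^d=\R^{nd}
\end{equation}
at each of the finitely many $t\in[0,T)$ where $D$ or $\h D$ loses rank.
\end{theorem}

\begin{proof}
We use Theorem \ref{main}(ii). Since $\Sigma(T)=0$, the rank conditions at $T$ are necessary, and we assume them. Let $\cI\ni T$ be the largest subinterval of $[0,T]$ on which \eqref{ode} has a solution with $R>0$. This solution is analytic and equals $\Sigma$.

\smallskip\noindent{\bf Step 1: $\Ran\Sigma(t)=V(t)$ for $t\in\cI\setminus\{T\}$.} With $A_\Theta=A-\Theta^\top C$, equation \eqref{ode} reads
\[
\dot\Sigma=A_\Theta\Sigma+\Sigma A_\Theta^\top-Q,\qquad Q=(B-\Theta^\top D)(B-\Theta^\top D)^\top+\Theta^\top(I_d\otimes\Sigma)\Theta .
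\]
If $\dot p=-A_\Theta^\top p$, then $\frac{\mathrm d}{\mathrm dt}\lan\Sigma p,p\ran=-\lan Qp,p\ran\le0$. So if $\Sigma p$ vanishes at some $t<T$, it vanishes on $[t,T]$, and by analyticity on $\cI$. In that case $Qp=0$ as well. Thus $\Ker\Sigma(t)$ is an analytic family of subspaces over $\cI\setminus\{T\}$, spanned by such solutions $p$.

Near $T$ the matrix $D$ has full row rank. There $Qp=0$ gives
\[
\Theta p=\BK^\top p,\qquad\BL^\top p=0,\qquad\BK_j^\top p\in\Ker\Sigma,\qquad\dot p=-\BA^\top p .
\]
Consequently, the elements of $\mathbb M^n$ that are orthogonal to $\Ker\Sigma(t)$ for $t<T$ near $T$ form a subspace that contains the columns of $\BL$ and is stable under \eqref{ops}. Hence $V(t)\subseteq\Ran\Sigma(t)$ for such $t$.

For the reverse inclusion, take $\zeta\in V(t)^\perp$ and $q=-\BK^\top p$ in \eqref{lq}. Let $f$ be an analytic basis matrix of $V$ near $T$. Then
\[
\mathrm d(f^\top p)=(\dot f-\BA f)^\top p\rd s-\sum_j(\BK_jf)^\top p\rd W_j .
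\]
As $\BV$ is stable under \eqref{ops}, this is a homogeneous linear equation for $f^\top p$ with bounded coefficients. So $f^\top p=0$, and $B^\top p+D^\top q=\BL^\top p=0$. By \eqref{value}, $\Sigma(t)\zeta=0$. The two analytic families agree near $T$, hence on $\cI\setminus\{T\}$.

It follows that, if $\cI=[0,T]$, then \eqref{det} is equivalent to \eqref{an}. This proves necessity and reduces sufficiency to the next step.

\smallskip\noindent{\bf Step 2: \eqref{an} implies $\cI=[0,T]$.} Suppose instead that $\cI=(t_0,T]$. By \eqref{an}, $R_*=I_d\otimes\Pi+DD^\top\gg0$ on $[0,T]$. Hence $F=-D^\top R_*^{-1}C$ is bounded, and $C+DF=(I_d\otimes\Pi)R_*^{-1}C$ maps into $V^d$.

Assume $r>0$, and let $\nu(t)$ be the least positive eigenvalue of $\Sigma(t)$. It is locally Lipschitz on $(t_0,T)$. For a.e.\ $t$, there is a unit eigenvector $p$ for $\nu(t)$ with $\dot\nu=\lan\dot\Sigma p,p\ran$. By \eqref{ode},
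\[
\dot\nu=2\nu\lan Ap,p\ran+\max_q\big\{2\nu\lan Cp,q\ran-\lan(I_d\otimes\Sigma)q,q\ran-|B^\top p+D^\top q|^2\big\}.
\]
Use $-|z|^2\le2\nu\lan Fp,z\ran+\nu^2|Fp|^2$ with $z=B^\top p+D^\top q$, and then $\Sigma\ge\nu\Pi$. This gives
\[
\dot\nu\le2\nu\lan(A+BF)p,p\ran+\nu^2|Fp|^2+\nu|(C+DF)p|^2\le\kappa\nu .
\]
So $\nu$ stays bounded away from zero as $t\downarrow t_0$, and $R\ge\min\{1,\nu\}R_*\gg0$ near $t_0$. If $r=0$, then $R=R_*\gg0$ directly. Since $\Sigma$ is bounded, the solution extends to $t_0$ with $R>0$, a contradiction.
\end{proof}

\section{Representation of the minimal norm control}\label{s4}

\subsection{Random coefficients}

\begin{theorem}\label{thm-np}
{\rm(i)} Assume {\rm(H1)--(H3)}. Then $\cU(T,x_0,x_T)\ne\emptyset$ if and only if the deterministic Fredholm equation
\begin{equation}\label{fred}
\BF(\lambda,\mu)=(x_0,0)-\mathbf bx_T
\end{equation}
is solvable. For any solution, let $\beta$ and $p$ be given by Lemma \ref{l-frozen} with $\xi=x_T$. Then the unique minimal norm control is
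\[
u^*=(B^\top-D^\top\Theta)p+D^\top R^{-1}(\beta-g)+c .
\]

{\rm(ii)} System \eqref{sys} is exactly controllable on $[0,T]$ if and only if {\rm(H1)--(H3)} hold and $\BF$ is injective.
\end{theorem}

\begin{proof}
(i) The map $\cT_0=\cT(0,\cdot)$ has a range of finite codimension, which is therefore closed. By \eqref{dual}, $(\Ker\cT_0)^\perp=\Ran\cT_0^*=\Ran\cO$. If $\cU(T,x_0,x_T)$ is nonempty, it is a translate of $\Ker\cT_0$. It then contains exactly one control of the form $\cO(\lambda,q)$, and this control has minimal norm.

Taking the four expectations along such a control gives a solution of \eqref{fred}, by the uniqueness in Lemma \ref{l-frozen}. Conversely, a solution of \eqref{fred} gives an admissible control $u=\cO(\lambda,q)$. The formula follows from \eqref{frozen} and \eqref{dec}.

(ii) Under the stated conditions, $\BF$ is onto by Lemma \ref{l-fred}(ii), and (i) applies. Conversely, exact controllability implies (H1)--(H3) by Theorem \ref{main}. It also makes $\cT_0^*$ injective, so $\Ker\cO=\{0\}$. Now use Lemma \ref{l-fred}(iii).
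\end{proof}

\subsection{Deterministic coefficients}

When all coefficients are deterministic, a second Riccati equation replaces \eqref{fred}, as in \cite{AGW}. Assume \eqref{det}. Put $\h R=I_d\otimes\Sigma+\h D\h D^\top$, and consider
\[
\dot P=\h AP+P\h A^\top-\h B\h B^\top+\h\Gamma^\top\h R^{-1}\h\Gamma,\qquad P(T)=0,\qquad\h\Gamma=\h D\h B^\top-\h CP .
\]
This is the Riccati equation of a deterministic LQ problem with running cost $|\h B^\top p+\h D^\top q|^2+\lan(I_d\otimes\Sigma)q,q\ran$. That cost is nonnegative and its control weight is $\h R\gg0$, so there is a unique solution $P\ge0$ on $[0,T]$. Let $\h\Theta=\h R^{-1}\h\Gamma$, and let $(\varphi,\beta)$ now solve the MF-BSDE
\begin{equation}\label{mfb}
\mathrm d\varphi=\big(A\wt\varphi+\h A\bar\varphi+\Theta^\top\wt\beta+\h\Theta^\top\bar\beta\big)\rd t+\big(C\wt\varphi+\h C\bar\varphi+\beta\big)\rd W,\qquad\varphi(T)=x_T .
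\end{equation}

\begin{corollary}
Let all coefficients be deterministic, and assume \eqref{det}. Then $\cU(T,x_0,x_T)\ne\emptyset$ if and only if $P(0)\lambda=\varphi(0)-x_0$ for some $\lambda$. For such a $\lambda$, let $p$ solve \eqref{adj} with
\[
q=R^{-1}\wt\beta+\h R^{-1}\bar\beta-\Theta\wt p-\h\Theta\bar p .
\]
Then $u^*=B^\top\wt p+D^\top\wt q+\h B^\top\bar p+\h D^\top\bar q$, and
\[
\|u^*\|^2=\lan P(0)\lambda,\lambda\ran+\|R^{-1/2}\wt\beta\|^2+\|\h R^{-1/2}\bar\beta\|^2 .
\]
In particular, the system is exactly controllable on $[0,T]$ if and only if $P(0)>0$.
\end{corollary}

\begin{proof}
For any $(\lambda,q)$, put
\[
u=\cO(\lambda,q),\qquad\psi=\Sigma\wt p+P\bar p,\qquad z=R\wt q+\Gamma\wt p+\h R\bar q+\h\Gamma\bar p.
\]
The computation \eqref{Sp}, applied to the centered and mean parts, gives
\begin{align*}
\mathrm d\psi={}&\big(A\wt\psi+\h A\bar\psi+\Theta^\top\wt z+\h\Theta^\top\bar z-B\wt u-\h B\bar u\big)\rd t\\
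&+\big(C\wt\psi+\h C\bar\psi+z-D\wt u-\h D\bar u\big)\rd W .
\end{align*}
So $x$ solves \eqref{sys} with control $u$ and $x(T)=x_T$ if and only if $(x+\psi,z)$ solves \eqref{mfb}. In that case $z=\beta$ and $x(0)=\varphi(0)-P(0)\lambda$. By the proof of Theorem \ref{thm-np}(i), this gives the feasibility criterion and the formula for $u^*$. The value of $\|u^*\|^2$ follows by applying It\^o's formula to $\lan\Sigma\wt p,\wt p\ran+\lan P\bar p,\bar p\ran$ and completing the two squares.
\end{proof}

\subsection{Examples}

\begin{example}[The drift matters]
Let $n=d=1$, $T=2$, $b\in\R$, and $\mathrm dx=bu_1\rd t+(t-1)u_2\rd W$. Here $\BK=0$ and $\BL=(b,0)$, and $D$ loses rank only at $t=1$. By Theorem \ref{thm-an}, the system is terminally controllable if and only if $b\ne0$.
\end{example}

\begin{example}[Failure of \eqref{old} in both directions]\label{ex-random}
Let $n=d=1$ and $\vartheta(t)=W(t)/\sqrt t$. First take $D=(\cos\vartheta,\sin\vartheta)$ and $\bar D=-D$. Then $I_2-\E[D^\dagger D]>0$. By Corollary \ref{cor-stat}, the system is terminally controllable although $D+\bar D=0$.

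Next take $m=1$, $D=1$ and $\bar D=\operatorname{sign}\vartheta-1$. Both blocks in \eqref{stat} vanish. So the system is not terminally controllable, although $|D|=|D+\bar D|=1$.
\end{example}

\begin{example}[Every finite codimension occurs]
Let $d=1$, $T=2$, $\sigma=\operatorname{sign}W(1)$ and $u=(u_1,u_2)\in\R^n\times\R^n$. Consider
\[
\mathrm dx=1_{[1,2]}(t)\big\{\sigma(u_1-\E[u_1])\rd t+u_2\rd W\big\}.
\]
Then $\Sigma_\e=\Sigma=\min\{1,2-t\}I$ and $N=I$, so (H1)--(H3) hold. The equation $\cO(0,q)=0$ means that $q=0$ on $[1,2]$ and $\sigma p(1)=\E[\sigma p(1)]$. Thus $p(1)\in\sigma\R^n$. Each such $p(1)$ has mean zero, so it comes from exactly one $q$. Hence $\codim\cR_T=n$.
\end{example}

\begin{example}[(H2) does not follow from (H1) and (H3)]
We use a rotating martingale of the kind in \'Emery's example; see \cite{Jackson}. Let $n=d=2$ and $T=2$. Put $s(t)=-\ln(1-t)$ for $t<1$ and $s(t)=\infty$ for $t\ge1$. Define a planar Brownian motion $w$ by $w_j(s(t))=\int_0^t(1-r)^{-1/2}\rd W_j(r)$. Let $\tau$ be the exit time of $w_2$ from $(-\pi/\sqrt8,\pi/\sqrt8)$. The first Dirichlet eigenvalue of $-\frac12\partial^2$ on this interval is $1$, so $e^s\,\mathbb P(\tau>s)$ stays between two positive constants.

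Let $\Be(t)$ be the unit vector with angle $w_1(s(t)\wedge\tau)$, let $\Be^\perp$ be its rotation by $\pi/2$, and let $\chi=1_{[1,2]}$. Consider
\[
\mathrm dx=\chi\Be u_1\rd t+(\Be^\perp u_2+\chi\Be u_3)\rd W_1+(u_4,u_5)^\top\rd W_2 .
\]
In \eqref{lq} we have $\mathrm dp=q\rd W$, and the running cost for $\e=0$ is
\[
\chi\big(\lan\Be,p\ran^2+\lan\Be,q_1\ran^2\big)+\lan\Be^\perp,q_1\ran^2+|q_2|^2 .
\]

We first check (H1). On $[1,2]$ we have $DD^\top=I$ and $\Sigma=(2-t)\Be\Be^\top$. On $[0,1)$ put
\[
\alpha=(1-t)^{-1/2}1_{\{s(t)<\tau\}},\qquad Y=\lan\Be,p\ran,\qquad\rho=\frac{\cosh(2w_2(s(t)\wedge\tau))}{5\cosh(\pi/\sqrt2)} .
\]
Then $\rho\gg0$ and $\rho\le1/5$. Moreover $\mathrm d\rho=2\alpha^2\rho\rd t+\alpha\rho'\rd W_2$ with $|\rho'|\le2\rho$, and $\mathrm d\Be=\alpha\Be^\perp\rd W_1-\frac12\alpha^2\Be\rd t$. The drift of $\rho Y^2$ is therefore at least
\[
\alpha^2\rho Y^2+2\alpha\rho Y\lan\Be^\perp,q_1\ran+2\alpha\rho'Y\lan\Be,q_2\ran .
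\]
Adding the running cost gives at least $\alpha^2Y^2\rho(1-5\rho)\ge0$. Since $\Sigma(1)\ge\rho\Be\Be^\top$ at $t=1$, formula \eqref{value} yields $\Sigma\ge\rho\Be\Be^\top$ on $[0,1]$. Hence $R=\operatorname{diag}(\Sigma+\Be^\perp\Be^{\perp\top},\Sigma+I)\gg0$ on $[0,1)$. So (H1) holds, and (H3) holds because $\bar D=0$.

Now let $p^k$ be the process $e^{(s(t)\wedge\tau)/2}\Be^\perp(t)$, stopped when $s(t)=k$. It is a bounded martingale with $|p^k(0)|=1$. Its integrand $q^k$ has $q^k_1$ parallel to $\Be$ and $q^k_2=0$. The running cost vanishes on $[0,1)$, and also on $[1,2]$ if $\tau\le k$. Therefore
\[
J_0(0,p^k(0);q^k)\le e^k\,\mathbb P(\tau>k)\le\kappa,\qquad\|q^k\|^2=\int_0^ke^s\,\mathbb P(\tau>s)\rd s\to\infty .
\]
So $J_0(0,0;q^k)$ is bounded while $\|q^k\|\to\infty$. By Proposition \ref{p-ric}(ii), (H2) fails, and $\codim\cR_T=\infty$.
\end{example}

\end{document}
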